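# Exact Approximation Thresholds for Quality-Lifetime Maximization in Video Sensor Networks with Unequal Coding Slopes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Power-Rate-Distortion (P-R-D) model of an intra/inter video encoder has one distortion-rate slope per coding mode. Gürses, Lin and Boutaba set the two slopes equal, which makes the total signal-to-noise ratio (SNR) of a camera network linear. We determine how well it can be maximized otherwise, for a prescribed lifetime and time-invariant operation. Let ρ be the inter slope divided by the intra slope. Unless P = NP, the best polynomial-time factor valid for all networks and all encoders with ratio ρ is 1 + |ρ − 1|. For ρ < 1 the full hardness is present even when no camera relays traffic. For ρ > 1 it depends on relaying. Suppose each camera has one route, relaying is acyclic, and extra encoder power never hurts. Then the problem is convex if no camera relays, and its threshold is exactly min(ρ, 2) if each route crosses at most one other camera. These lower bounds use large rates. Under any fixed rate cap, every ρ ≠ 1 still rules out an approximation scheme for general networks.**

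## I. Introduction

A wireless camera spends one battery on compressing its own video, transmitting it, and forwarding the video of other cameras. Gürses, Lin and Boutaba [1] balance these uses against network lifetime with a distributed price algorithm. They start from the encoder model of [2], in which intra and inter coding have separate slopes $\gamma_I$ and $\gamma_P$, and then set $\gamma_I=\gamma_P=1$. We ask what this step conceals: with unequal slopes, how much of the optimal quality can an efficient algorithm deliver?

Other work on P-R-D optimization develops encoder models [3] and convex network formulations [4]. For non-concave utility maximization in general, the literature offers sum-of-squares relaxations [5], hardness for sigmoidal utilities [6], and additive duality-gap bounds that grow with the number of constraints [7], [8]. Wireless interference is a known source of NP-hardness [9], and exact thresholds are known for concave coverage objectives [10]. We know of no approximation guarantee or hardness result for the unsimplified model of [1].

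We give algorithms and matching lower bounds, summarized in Corollary 8. For $\gamma_P>\gamma_I$, relayed traffic acts like interference: it takes power from the relay's encoder and so lowers the value of each of the relay's own bits. The threshold then depends on who relays for whom, and it can be strictly smaller than the duality gap. Our reductions use the long-code method of decoding labels from correlations [11]. Lemma 4 is close in spirit to the hardness of balanced hypergraph coloring [12], and the averaging operator in Proposition 6(b) is familiar from graph coloring [13].

Sec. II gives the model, Sec. III the algorithms and Sec. IV the lower bounds. Sec. V evaluates the results and Sec. VI concludes.

## II. System Model

### A. Power-Rate-Distortion Model

At intra share $\alpha$ and rate $y$, the distortion in [1, Eq. (1)] is

$$D=k_0\Big[(\delta_I\gamma_I)^{\alpha/\gamma_I}(\delta_P\gamma_P)^{(1-\alpha)/\gamma_P}\,2^{-2y}\Big]^{1/k_0},\qquad k_0=\frac{\alpha}{\gamma_I}+\frac{1-\alpha}{\gamma_P}.$$

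As in [1], we use this formula at all rates. We assume that the variances satisfy $\delta_I>\delta_P$ and that the encoding powers satisfy $p^{(P)}>p^{(I)}$. Define

$$\rho=\frac{\gamma_P}{\gamma_I},\quad \Lambda=\ln\frac{\delta_I}{\delta_P},\quad a=1-\alpha,\quad z=(2\ln2)\gamma_Iy,\quad k=1-a+\frac a\rho,\quad \tau=\frac{a}{\rho k}.$$

Rates are measured in the units of $z$. The quality of a camera is its SNR on a logarithmic scale,

$$G(a,z)=\ln\frac{\delta_I}{D}=\frac zk+H(a),\qquad H(a)=(\Lambda-\ln\rho)\tau-\ln k. \tag{1}$$

Since $1/k=1-\tau+\tau\rho$, we also have

$$G=(1-\tau+\tau\rho)z+\Lambda\tau+\big[\ln(1-\tau+\tau\rho)-\tau\ln\rho\big]. \tag{2}$$

The bracket lies in $[0,|\ln\rho|]$, so $0\le H\le\bar H:=\Lambda+|\ln\rho|$. For $\rho=1$ we get the linear function $z+\Lambda a$. For $\rho\neq1$, put $C=(\Lambda-\ln\rho)/(1-\rho)$. Then

$$G=C+\frac{z-C}{k}-\ln k,\qquad \frac{\partial G}{\partial k}=\frac{C-z-k}{k^2}, \tag{3}$$

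and the Hessian of $G$ is indefinite everywhere. The distortion $D$ itself remains convex, being a perspective of the exponential. The difficulty therefore comes from summing decibels.

### B. Power and Medium Access Constraints

Camera $s$ sends at rates $x_r\in[0,x_{\max}]$ on given routes, with total rate $z_s$. Node $n$ has battery $j_n$ and spends energy $e_{n,r}$ per unit of traffic on route $r$. Link $l$ has capacity $c_l$, and the lifetime is $1/v$. Taking $p^{(P)}-p^{(I)}$ as the unit of power, the constraints of [1] are

$$\sum_r e_{n,r}x_r+\sum_{s\text{ at }n}\big(p^{(I)}+a_s\big)\le j_nv,\qquad \sum_{l\in m}\ \sum_{r\ni l}\frac{x_r}{c_l}\le\epsilon_m \tag{4}$$

for every node $n$ and every maximal clique $m$ of conflicting links. A node hosts at most one camera, and we assume that (4) is feasible.

### C. Quality Maximization at a Given Lifetime

We maximize $Q=\sum_sG(a_s,z_s)$ subject to (4), with $v$ given. This computes one point of the quality-lifetime curve. All cameras use one fixed encoder, and the network is the input.

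A class of networks has *threshold* $\Phi$ if, for every $\varepsilon>0$, two things hold. A polynomial-time algorithm finds a feasible point with $Q\ge\mathrm{OPT}/(\Phi+\varepsilon)$. And if $\Phi-\varepsilon\ge1$, guaranteeing $\mathrm{OPT}/(\Phi-\varepsilon)$ is NP-hard.

The *relay graph* has an arc $s\to s'$ when a route of camera $s$ passes through camera $s'$. The class $\mathcal C_h$ consists of the networks with one route per camera whose relay graph is acyclic with out-degrees at most $h$. In $\mathcal C_0$, only dedicated relay nodes forward traffic.

A concave program over a rational polytope can be solved to additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$ [14]. By (2), $G$ is at least a constant multiple of $a+z$, so a nonzero optimum is at least $2^{-\mathrm{poly}}$. Solver error is thus absorbed in $\varepsilon$, and we ignore it.

## III. Approximation Algorithms

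Let $\hat G(a,z)=\max_{0\le a'\le a}G(a',z)$ and $\hat H(a)=\hat G(a,0)$. Define

$$U(a,z)=\begin{cases}\rho\,(z+kH(a)),&\rho\ge1,\\ z+\hat H(a),&\rho<1,\end{cases}\qquad \Psi=\sup_{(a,z)\ne(0,0)}\frac{U(a,z)}{\hat G(a,z)} .$$

For $\rho>1$, (3) shows that $G$ is nondecreasing in $a$ at every rate exactly when $C\le1/\rho$, that is, when

$$\Lambda\ge\ln\rho-1+1/\rho. \tag{5}$$

If camera $s$ has one route and relays nothing, its power constraint reads $a_s+e_sz_s\le A_s$ with $e_s>0$ and $A_s\ge0$. For $0\le z\le A_s/e_s$ put

$$\varphi_s(z)=G\big(\min\{1,A_s-e_sz\},z\big),\qquad F_s(z)=\max_{0\le z'\le z}\varphi_s(z').$$

**TABLE I. Approximate quality maximization**

| Step | Algorithm A (any network) | Algorithm B (class $\mathcal C_h$, $\rho>1$) |
|---|---|---|
| 1 | Maximize $\sum_sU(a_s,z_s)$ subject to (4). | Maximize $\sum_sF_s(z_s)$ subject to (4) with $a=0$. |
| 2 | Each camera lowers $a_s$ to a point attaining $\hat G(a_s,z_s)$. | Each camera lowers $z_s$ to a point attaining $F_s(z_s)$. |
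| 3 | | Color the relay graph with $h+1$ colors. Pick the color class with the largest sum of $\varphi_s(z_s)$. |
| 4 | | Its members use $a_s=\min\{1,A_s-e_sz_s\}$. All other cameras use $a_s=z_s=0$. |

Two lemmas show that both programs are concave. Proposition 3 then gives the guarantees.

**Lemma 1.** *$U$ is concave and $G\le U$. If $\rho\ge1$, then $\Psi=\rho$. If $\rho<1$, then $1<\Psi\le2-\rho$, and $\Psi\to2-\rho$ as $\Lambda\to\infty$.*

*Proof:* Let $\rho\ge1$. The function $kH=(\Lambda-\ln\rho)a/\rho-k\ln k$ is concave in $a$. We have $G=U/(\rho k)$ with $1/\rho\le k\le1$, so $G\le U\le\rho G$. Also $U=\rho\hat G$ at $a=0$.

Let $\rho<1$. Now $k\ge1$ increases with $a$, and $C>1$. By (3), $H$ increases for $k<C$ and decreases afterwards. Its second derivative in $k$ is $(k-2C)/k^3$, which is negative on the increasing part. Hence $\hat H$ is concave, and $G\le U$ because $1/k\le1$.

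Choosing $a'=0$ gives $\hat G\ge z$. Choosing a maximizer of $H$ on $[0,a]$ gives $\hat G\ge\rho z+\hat H$. Therefore

$$(2-\rho)\hat G\ge(1-\rho)z+\rho z+\hat H=U .$$

For $z\ge C-1$, (3) gives $\hat G(1,z)=z<U(1,z)$, so $\Psi>1$. Finally, take $z=\Lambda/(1-\rho)$. Then (2) gives $\hat G(1,z)\le z+\ln(1/\rho)$, while $U(1,z)\ge z+\Lambda$. Thus

$$\Psi\ge\frac{(2-\rho)\Lambda}{\Lambda+(1-\rho)\ln(1/\rho)}.\quad\blacksquare \tag{6}$$

**Lemma 2.** *If $\rho>1$ and (5) holds, then $F_s$ is concave.*

*Proof:* While $A_s-e_sz\ge1$, the function $\varphi_s$ is linear with slope $\rho$. Afterwards $k=k_1+k_2z$ for constants $k_1$ and $k_2>0$. There (3) becomes

$$\varphi_s=\text{const}-\frac ck-\ln k,\qquad c=C+k_1/k_2 .$$

The first two derivatives in $k$ are $(c-k)/k^2$ and $(k-2c)/k^3$. So this piece is increasing and concave while $k<c$, and decreasing from then on. Its slope in $z$ is $1/k-e_s\,\partial G/\partial a$, which is at most $\rho$ by (5). Hence $\varphi_s$ is concave up to its maximum and decreases afterwards, so its running maximum is concave. ∎

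**Proposition 3.** *Algorithm A returns a feasible point with $Q\ge\mathrm{OPT}/\Psi$. If $\rho>1$ and (5) holds, Algorithm B returns a feasible point with $Q\ge\mathrm{OPT}/(h+1)$ on $\mathcal C_h$.*

*Proof:* Lowering any variable preserves (4). For Algorithm A, the final quality is $\sum\hat G\ge\sum U/\Psi\ge\mathrm{OPT}/\Psi$.

For Algorithm B, every feasible point has $a_s\le\min\{1,A_s-e_sz_s\}$. By (5) it satisfies $G(a_s,z_s)\le F_s(z_s)$. After Step 2 we therefore have $\sum_s\varphi_s(z_s)\ge\mathrm{OPT}$.

Color each camera after its out-neighbors, avoiding their at most $h$ colors. Once the cameras outside one color class are silenced, no member of that class relays anything. Step 4 is thus feasible and gives each member $\varphi_s(z_s)$. The best class holds at least a fraction $1/(h+1)$ of the sum. ∎

Algorithm A also works with the operator's parameter $\theta$ of [1]. Let $v$ vary and maximize $\sum U/\Psi-v^2/2\theta$ in Step 1. The output then has $Q-v^2/2\theta$ at least the maximum of $Q/\Psi-v^2/2\theta$ over all feasible points. This program is separable and linear in the rates, like the one in [1].

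## IV. Matching Lower Bounds

We use the following form of the PCP and parallel repetition theorems [15], [16]. A *Label Cover* instance is a bipartite graph on $V_1\cup V_2$ with a map $\pi_{uw}:[R]\to[R]$ on each edge. A labeling $\sigma$ satisfies the edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. For every $\eta>0$ there is $R\ge2$ such that it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $\eta^2$ of the edges.

The degrees are bounded in terms of $\eta$, and all vertices of $V_1$ have the same positive degree.

Fix $L\ge2$ and let $\Omega=\mathbb Z_L^R$. A labeling defines the vector $\chi^\sigma(u,\omega)=\mathbf 1[\omega_{\sigma(u)}=0]$ on $V_1\times\Omega$, which has mean $1/L$. Write $N(w)$ for the neighbors of $w$. The *gate system* on $\xi\ge0$ consists of the inequalities

$$\sum_{i\in B}\xi_i\le b_w(B)\qquad\text{for all }w\in V_2\text{ and }\emptyset\ne B\subseteq N(w)\times\Omega. \tag{7}$$

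Here $b_w(B)$ is the maximum of $\sum_{i\in B}\chi^\sigma_i$ over labelings that satisfy all edges at $w$, or zero if there are none. The system has linear size, and it implies $\xi\le1$.

**Lemma 4.** *In the YES case some $\chi^\sigma$ satisfies (7). In the NO case, the mean of $(\xi-1/L)^+$ is at most $\eta$ for every solution $\xi$.*

*Proof:* The first claim is immediate. For the second, let $B_u=\{\omega:\xi(u,\omega)>1/L\}$ and

$$f_u(t)=\mathbb E_\omega\big[\mathbf 1_{B_u}(\omega)\,(\mathbf 1[\omega_t=0]-1/L)\big],\qquad t\in[R].$$

The functions $\mathbf 1[\omega_t=0]-1/L$ are orthogonal and have norm at most one. Bessel's inequality gives $\sum_tf_u(t)^2\le1$.

For each $w$, apply (7) to $B=\bigcup_{u\in N(w)}\{u\}\times B_u$. If $B$ is nonempty, then $b_w(B)>0$, and we let $\sigma_w$ be a labeling that attains it. If $B$ is empty, the functions $f_u$ with $u\in N(w)$ vanish, and $\sigma_w$ is arbitrary. In both cases

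$$\sum_{u\in N(w)}\mathbb E_\omega\big(\xi(u,\omega)-1/L\big)^+\le\sum_{u\in N(w)}f_u(\sigma_w(u)).$$

Give $w$ the label $\sigma_w(w)$, and give $u$ each label $t$ with probability at least $f_u(t)^2$. The edge $uw$ is then satisfied with probability at least $f_u(\sigma_w(u))^2$. By Cauchy–Schwarz and the regularity of $V_1$, the expected satisfied fraction is at least the square of the mean of $(\xi-1/L)^+$. That fraction is at most $\eta^2$. ∎

**Lemma 5.** *Suppose cameras $i$ have rates $z_i=Z_i\xi_i$ and are partitioned into copies of the gate system, with $Z_i$ constant on each copy. Suppose a directed graph on the cameras is given in which the in-neighbors of each camera share one scale $Z_i$. For rational $e,e',A>0$, one can build in polynomial time a network with one route per camera and this relay graph, whose constraints are equivalent to the copies of (7) together with*

$$a_i+e\,\xi_i+e'\sum_{i'\to i}\xi_{i'}\le A,\qquad 0\le a_i\le1. \tag{8}$$

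*Proof:* Create the cameras, a sink, and one gate node for each inequality in (7). The route of $i$ visits its out-neighbors, then the gates containing $i$, then the sink. Insert a new relay node in every hop, so that the network is bipartite.

As in the simulations of [1], two links conflict when they share a node. Each maximal clique is then the set of links at one node. Set $x_{\max}=\max Z_i$. Give all links a capacity $c$ so large that every clique constraint with $\epsilon_m=1$ holds whenever $\xi\le1$.

A route through a gate uses two of its links. So setting $\epsilon_m=2Z_ib_w(B)/c$ at a gate yields its inequality in (7). Keep $\epsilon_m=1$ elsewhere.

Take $v=1$. Give each camera the battery $A+p^{(I)}$, and give all other nodes batteries large enough never to bind. No link joins two cameras, so the link powers at each camera can be chosen separately to produce (8). ∎

In the YES case below, we use the solution $\chi^\sigma$ and call a camera *active* if $\xi_i=1$.

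**Proposition 6.** *For a fixed encoder, it is NP-hard to approximate the optimum within any constant factor smaller than*

*(a) $\Psi$, if $\rho<1$, even on $\mathcal C_0$;*

*(b) $\rho$, if $\rho>1$;*

*(c) $\min(\rho,2)$, if $\rho>1$, even on $\mathcal C_1$.*

*Proof of (a):* By continuity, choose rational $a^*$ and $z^*>0$ with $U(a^*,z^*)/\hat G(a^*,z^*)$ as close to $\Psi$ as desired. Use one gate system and no arcs, with scale $Z=Lz^*$ and $A=a^*+e$.

In the YES case, active cameras use $a=0$ and the others attain $\hat H(a^*)$. The mean quality is $z^*+(1-1/L)\hat H(a^*)$.

In the NO case, $0<\partial G/\partial z\le1$, so Lemma 4 bounds the mean quality by $\hat G(\min\{1,a^*+e\},z^*)+Z\eta$. Take $L$ large, and then $e$ and $\eta$ small. The ratio of the two values approaches $U(a^*,z^*)/\hat G(a^*,z^*)$.

*Setup for (b) and (c):* Let $\mathcal D=(\mathbb Z_L\setminus\{0\})^R$ and $\Delta=|\mathcal D|=(L-1)^R$. Set

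$$e'=(L-1)/\Delta,\qquad e=e'/2,\qquad A=1+e .$$

In both constructions, a camera with indices $(u,\omega)$ either has no in-neighbors or has exactly one with indices $(u,\omega+d)$ for each $d\in\mathcal D$.

In the YES case, an active camera has no active in-neighbor, and an inactive camera has at most $\Delta/(L-1)$. So (8) allows $a=1$ at active cameras and $a=0$ at the others. Each active camera obtains at least $\rho Z_i$.

In the NO case, put $\zeta=\min\{L\xi,1\}$. Let $\bar\zeta$ be the average of $\zeta$ over a camera's in-neighbors, or zero if it has none. Since $\xi\ge\zeta/L$ and $e\le1/(L-1)$, (8) gives

$$a\le1-\bar\zeta+\beta,\qquad\beta:=2/(L-1). \tag{9}$$

Moreover, (1) gives

$$G\le\frac{Z_i}{L}\Big(\frac\zeta k+\rho\,(L\xi-1)^+\Big)+\bar H, \tag{10}$$

and by Lemma 4 the mean of $(L\xi-1)^+$ on each copy is at most $L\eta$.

*Proof of (b):* Use one gate system of scale $Z$, with arcs $(u,\omega+d)\to(u,\omega)$ for $d\in\mathcal D$. In the YES case the mean quality is at least $\rho Z/L$.

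In the NO case, fix $u$ and let $\mu=\mathbb E_\omega\zeta$. The map $\zeta\mapsto\bar\zeta$ is diagonal in the characters of $\Omega$. A character with $q$ nonzero frequencies has eigenvalue $(-1/(L-1))^q$. Hence

$$\mathbb E|\bar\zeta-\mu|\le\|\bar\zeta-\mu\|_2\le1/(L-1).$$

If $\mu\le1/\rho$, then $\mathbb E[\zeta/k]\le\rho\mu\le1$. Otherwise both $k$ and $\mu$ are at least $1/\rho$, and $k\ge1-a\ge\bar\zeta-\beta$ by (9). Then

$$\frac1k\le\frac1\mu+\rho^2(\mu-k)^+\le\frac1\mu+\rho^2\big(|\bar\zeta-\mu|+\beta\big).$$

In either case $\mathbb E[\zeta/k]\le1+3\rho^2/(L-1)$. By (10), the mean quality is at most

$$\frac ZL\Big(1+\frac{3\rho^2}{L-1}+\rho L\eta+\frac{L\bar H}{Z}\Big).$$

Choose $L$ large, then $\eta$ small, then $Z$ large. The ratio of the two values approaches $\rho$.

*Proof of (c):* Fix $J$. Take one copy of the gate system for each word $\mathbf d\in\mathcal D^\ell$ with $0\le\ell<J$. We call $\ell$ its level and give it the scale $Z\Delta^{-\ell}$. The arcs are

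$$(u,\omega+d,\mathbf d d)\to(u,\omega,\mathbf d),\qquad d\in\mathcal D .$$

A camera has at most one outgoing arc, and that arc lowers the level. So the network lies in $\mathcal C_1$.

Measure quality in units of $|V_1||\Omega|Z/L$. Level $\ell$ has $\Delta^\ell$ copies, so all levels carry equal weight. The YES value is at least $\rho J$.

In the NO case, convexity of $1/k$ and (9) give

$$1/k\le1+(\rho-1)a\le\rho-(\rho-1)\bar\zeta+\rho\beta .$$

Put $M=\max(1,\rho/2)$. On $[0,1]^2$ we have

$$\zeta\big(\rho-(\rho-1)\bar\zeta\big)\le M\,(1+\zeta-\bar\zeta),$$

because both sides are affine in each variable and the inequality holds at the four corners. The mean of $\bar\zeta$ on level $\ell$ equals the mean of $\zeta$ on level $\ell+1$, and it is zero on the last level. Summing over levels therefore telescopes. With (10), the NO value is at most

$$MJ+M+J\rho(\beta+L\eta)+\frac{L\bar H}{Z}\sum_{\ell<J}\Delta^\ell .$$

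Choose $J$ and $L$ large, then $\eta$ small, then $Z$ large. The ratio approaches $\rho/M=\min(\rho,2)$. ∎

These constructions need large rates to reach the exact constants. Hardness itself does not.

**Proposition 7.** *Fix an encoder with $\rho\ne1$ and any $Z_0>0$. Approximation within some constant greater than one is NP-hard, even with one route per camera and $x_{\max}\le Z_0$.*

*Proof:* We have $\partial G/\partial a=(\Lambda+\rho-1-\ln\rho)/\rho>0$ at the origin. Choose $Z\le Z_0$ and $A<1$ such that this derivative is positive on $[0,A]\times[0,Z]$.

Use one gate system of scale $Z$ with $L=2$, $e'=2e$ and $e\le A/3$. Use no arcs if $\rho<1$, and the arcs of Proposition 6(b) if $\rho>1$. For $L=2$ those arcs pair each $\omega$ with its complement.

For given $\xi$, it is optimal to make (8) tight. If $e$ is small, the resulting total quality is nondecreasing in each $\xi_i$, with slope at most $Z\max(1,\rho)$. Let $a_0$ be the value of $a$ at $\xi\equiv1/2$. By Lemma 4, the mean quality in the NO case is at most $G(a_0,Z/2)+Z\max(1,\rho)\eta$.

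In the YES case, active cameras have $a=a_0+t$ and inactive ones have $a=a_0-t$, where $t=\operatorname{sign}(\rho-1)\,e/2$. The mean quality is

$$\tfrac12\big[G(a_0+t,Z)+G(a_0-t,0)\big]=G(a_0,Z/2)+\frac{tZ(1-1/\rho)}{2k(a_0)^2}+O(t^2).$$

The middle term is positive. Fix $e$ small, and then take $\eta$ small. ∎

Propositions 3 and 6 together give the classification.

**Corollary 8.** *Fix an encoder.*

1. *If $\rho<1$, the threshold is $\Psi$ for all networks and for every $\mathcal C_h$.*
2. *If $\rho\ge1$, the threshold for all networks is $\rho$. If also $\rho\le2$, it is $\rho$ on every $\mathcal C_h$ with $h\ge1$.*
3. *If $\rho>1$ and (5) holds, the threshold is $1$ on $\mathcal C_0$ and $\min(\rho,2)$ on $\mathcal C_1$.*

*By Lemma 1, the supremum of the threshold for all networks, over encoders with slope ratio $\rho$, is $1+|\rho-1|$.*

## V. Numerical Results

Table II evaluates Corollary 8 and the bound (6) for $\delta_I/\delta_P=10$. The entries come from the formulas and involve no simulation.

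**TABLE II. Thresholds for $\Lambda=\ln10$**

| $\rho$ | $\mathcal C_0$ | $\mathcal C_1$ | All networks |
|---|---|---|---|
| 0.8 | $\Psi\in[1.17,1.2]$ | $\Psi$ | $\Psi$ |
| 1 | 1 | 1 | 1 |
| 1.25 | 1 | 1.25 | 1.25 |
| 3 | 1 | 2 | 3 |

The last two rows cannot be read off the duality gap. Take $\rho>1$ and a single camera with negligible transmit energy and $x_{\max}=Z$. Let its battery enforce $a\le q$ and its link enforce $z\le qZ$. The optimum is at most $qZ/k(q)+\bar H$.

Mixing $(a,z)=(1,Z)$ and $(0,0)$ with weights $q$ and $1-q$ meets both constraints on average. So the Lagrangian bound obtained by pricing (4) is at least $\rho qZ$. With $q=Z^{-1/2}$ and $Z\to\infty$, the ratio of these two values tends to $\rho$.

Thus the duality gap approaches $\rho$ already on $\mathcal C_0$, where under (5) Algorithm B is exact. On $\mathcal C_1$ with $\rho>2$, Algorithm B likewise achieves a factor that the Lagrangian bound cannot certify.

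## VI. Conclusion

Equal slopes are the only case in which the sum-SNR problem of [1] admits an approximation scheme on all networks, unless P = NP. In general, one concave program loses at most the factor $1+|\gamma_P-\gamma_I|/\gamma_I$, and no efficient algorithm has a better guarantee for all such encoders. When inter coding has the steeper slope and (5) holds, single-route networks become convex again if forwarding is left to dedicated relays. One camera relay per route already restores the full hardness for $\rho\le2$.

Our lower bounds are worst-case results with prescribed routes and no geometric restriction. We have not determined the exact threshold under a fixed rate cap, or on $\mathcal C_h$ when $h\ge2$ and $\rho>2$.
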